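# Beyond Two Classes: Controlling Per-Class Error Types in Selective Classification at Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample guarantees on sensitivity and predictive value under abstention are available for binary classifiers. With $K$ classes and one confidence threshold per predicted label, the error rate of each class depends on all $K$ thresholds, and union bounds ask for order $K$ calibration examples from every class. We show that order $\log K$ is necessary and sufficient. A near-linear-time search jointly controls the selective sensitivity, positive predictive value and F1 score of every class, using the critical values of the binary problem. Among all threshold vectors that pass the tests, it finds one that serves the worst-off class best. We then determine the sample size for arbitrary per-label families of selection rules, up to a logarithmic factor: a nested family adds nothing, and any other family adds its VC dimension. Finally, maximizing overall coverage, or adding a single constraint on overall accuracy, raises the requirement to order $K$ examples per class.

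## 1 Introduction

A classifier that may abstain can hand its doubtful cases to a human [Chow, 1957], and its error rate on the remaining cases can be certified from held-out data [Geifman and El-Yaniv, 2017]. Jemelen et al. [2026] point out that clinical use needs guarantees on each type of error. They obtain these for two classes and one confidence threshold by a union bound over a grid, and they suggest that structural properties could improve the search.

Most diagnostic tasks have many classes. A common threshold may then silence a label that is always predicted with low confidence, so one uses a threshold per label [Fumera et al., 2000]. These thresholds interact: accepting more predictions of one label helps that class and hurts every class confused with it. A grid with 50 values per threshold now has $50^K$ points.

Take $K=1000$, an error target of 10% per class, and confidence 95%. Even with no observed error, a union bound over this grid needs more than 37,000 accepted examples from each class. The procedure of this paper needs 118.

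**Related Work.** The closest result is due to Rava and Gang [2026]. For $K=2$, they show that the passing threshold pairs can be merged into a largest one. They also certify all passing pairs at once, through a coupling with a Bernoulli random walk. We use their tests and their coupling (Lemma A2). With many classes, certifying all passing vectors is impossible at small sample sizes (Section 4).

Learn then Test [Angelopoulos et al., 2025] handles several parameters, but needs a multiplicity correction or a good testing order supplied in advance. Joshi et al. [2025] calibrate thresholds with a triangular dependence. Sadinle et al. [2019], Tian and Feng [2025] and Kalan et al. [2026] control class-wise errors that are not conditioned on answering. We know of no earlier procedure that competes with the best vector of $K$ thresholds under selective class-wise constraints using $o(K)$ examples per class.

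Several techniques come from elsewhere. The search is a propagation algorithm of the kind used for max-closed constraints [Jeavons and Cooper, 1995] and power control [Yates, 1995]. Revealing data in an adaptive order is familiar from interactive multiple testing [Lei and Fithian, 2018, Katsevich and Ramdas, 2020], and Lemma A1 is in the spirit of Sellke [1983]. The lower bounds use standard testing arguments [Tsybakov, 2009]. Two of them place the difficulty in a single population, as in Blum et al. [2017].

**Contributions.**

1. **Joint control without a grid.** One search controls all per-class metrics with no correction for the number of thresholds, and it is optimal among all passing vectors (Theorem 1).
2. **A characterization.** For any per-label families of selection rules, the sample size per class is governed by $D+\log K$, where $D$ sums the VC dimensions of the *non-nested* families only (Theorem 2). For thresholds, the bounds match in every parameter.
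3. **The cost of pooled criteria.** Overall coverage and overall accuracy both force order $K$ examples per class (Theorem 3 and Corollary 1).

## 2 Problem setting: multiclass selective prediction and per-class metrics

Let $(X,Y)\sim\mathbb P$ take values in $\mathcal X\times[K]$, with $K\ge2$, and let $P_k$ be the law of $X$ given $Y=k$. A classifier $f:\mathcal X\to[K]$ and a confidence function $\kappa:\mathcal X\to[-\infty,\infty)$ are fixed before calibration. We assume only that they are measurable.

**Selective classification.** A selection function $g:\mathcal X\to[0,1]$ gives the probability of answering $f(x)$. A threshold vector $\theta\in(-\infty,\infty]^K$ defines
$$g_\theta(x)=\mathbb 1(\kappa(x)\ge\theta_{f(x)}).$$
For class $k$, put
$$C_k(g)=\int_{\{f=k\}} g\,dP_k,\qquad E_k(g)=\int_{\{f\ne k\}} g\,dP_k,\qquad \mathrm{FNR}_k(g)=\frac{E_k(g)}{E_k(g)+C_k(g)},$$
with $0/0=0$. We call $C_k$ the *yield*: the fraction of class $k$ that receives a correct answer. If $\mathrm{FNR}_k\le\alpha$, the coverage $C_k+E_k$ of that class lies between $C_k$ and $C_k/(1-\alpha)$.

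**Conditional metrics.** A metric $a$ consists of two disjoint measurable subsets of $\mathcal X\times[K]$, the *hits* $H_a$ and the *losses* $L_a$, together with a target $\alpha_a\in(0,1)$. Its value is
$$r_a(\theta)=\mathbb P\big((X,Y)\in L_a\mid (X,Y)\in H_a\cup L_a,\ g_\theta(X)=1\big),$$
taken to be $0$ when the condition has probability zero. We consider finitely many metrics.

**Hypothesis 1** (Ownership)**.** *Each metric $a$ has a label $j(a)$, its owner, such that $f(x)=j(a)$ for all $(x,y)\in H_a$.*

This restricts the metrics and places no condition on the data. With hits $\{f(x)=y=k\}$, it covers:

- $\mathrm{FNR}_k$, which is one minus sensitivity, with losses $\{y=k,\ f(x)\ne k\}$;
- $1-\mathrm{PPV}_k$, where PPV is the positive predictive value, with losses $\{f(x)=k,\ y\ne k\}$;
- the F1 score of class $k$, which equals $2(1-r_a)/(2-r_a)$ when the losses are the union of the two sets above.

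It also covers these metrics within a subgroup of patients. The selective one-versus-rest false positive rate of label $j$ is at most $\max_{k\ne j}\mathrm{FNR}_k$, with equality when $K=2$.

**Calibration data.** In the *pooled* design, the data are one i.i.d. sample from $\mathbb P$. In the *stratified* design, they are independent i.i.d. samples of fixed sizes from $P_1,\dots,P_K$, and each metric must involve a single true class. Let $N$ be the total size and $n_a$ the size of the sample on which $a$ is evaluated. Let $\hat\ell_a(\theta)$ and $\hat h_a(\theta)$ count the losses and hits accepted by $g_\theta$.

**Tests.** A test for $a$ is a set $\mathcal T_a$ of pairs (losses, hits) that is closed under removing losses and adding hits. The metric *passes* at $\theta$ if $(\hat\ell_a(\theta),\hat h_a(\theta))\in\mathcal T_a$. Let $W_m$ be the partial sums of i.i.d. Bernoulli$(\alpha_a)$ variables. The *level* of the test is
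$$\psi_a=\Pr\big((W_m,m-W_m)\in\mathcal T_a\text{ for some }0\le m\le n_a\big).$$
For example, given a probability measure $\nu$ on $(0,\alpha_a)$, let
$$\mathcal T_a=\Big\{(\ell,h):\int\Big(\frac r{\alpha_a}\Big)^{\ell}\Big(\frac{1-r}{1-\alpha_a}\Big)^{h}d\nu(r)\ge T\Big\}.\tag{1}$$
Along the walk, the integral is a nonnegative martingale started at 1, so $\psi_a\le1/T$ [Ville, 1939]. Rava and Gang [2026] take $\nu$ uniform and compute $\psi_a$ exactly. The figure 118 in the introduction is the least $h$ with $(0,h)\in\mathcal T_a$ for uniform $\nu$, $\alpha_a=0.1$ and $T=1000/0.05$.

## 3 Control over the per-class selective metrics

Fix weights $w_k>0$ before seeing the calibration data. Let $\phi_k(\theta)$ be the number of accepted calibration points with $f(x)=y=k$, divided by $w_k$, and put
$$\Phi(\theta)=\min_k\phi_k(\theta).$$
In the stratified design with $w_k$ equal to the class sizes, $\Phi$ is the empirical yield of the worst-served class.

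**Algorithm 1.** Start at $\theta=(\infty,\dots,\infty)$ and repeat:

1. If some metric fails at $\theta$, let $j$ be the owner of the first failing metric. Otherwise, record $\theta$ and let $j$ be the first label minimizing $\phi_j(\theta)$.
2. Consider the unaccepted calibration points with $f(x)=j$ and finite confidence. If there are none, stop. Otherwise, lower $\theta_j$ to the largest of their confidences.

Return the last recorded vector $\hat\theta$. If nothing was recorded, abstain everywhere.

**Theorem 1.** *Under Hypothesis 1, in either design and for every distribution:*

*(i) For each metric $a$, the probability that Algorithm 1 visits a vector where $a$ passes although $r_a(\theta)>\alpha_a$ is at most $\psi_a$. Hence, with probability at least $1-\sum_a\psi_a$, every recorded vector meets every target.*

*(ii) If any vector $\theta^\circ\in(-\infty,\infty]^K$ passes all the tests, then so does $\hat\theta$, and $\Phi(\hat\theta)\ge\Phi(\theta^\circ)$.*

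*(iii) For the FNR, PPV and F1 metrics of all classes, the search takes $O((N+K)\log(N+K))$ operations and $O(N+K)$ test evaluations.*

Two facts drive the proof, which is in Supplementary A with all the others. First, a failing metric can only be repaired by its owner, so the search never needs to backtrack. Second, a search that never backtracks meets the hits and losses of each metric as if they came from a binary problem.

The bound in (i) cannot be lowered. Take the single metric $1-\mathrm{PPV}_1$, with $f(X)=1$ almost surely, $\kappa(X)$ atomless, and $Y$ independent of $X$. As $\mathbb P(Y\ne1)$ decreases to $\alpha_a$, the probability in (i) tends to $\psi_a$.

**Population optimality.** From now on we use the stratified design with $n$ examples per class. Say that a procedure with output $\hat g$ *calibrates* a set $\mathcal G$ of selection functions, with parameters $(\alpha,c,\gamma,\delta)$, if the following hold for all $P_1,\dots,P_K$.

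- **(V)** With probability at least $1-\delta$, $\mathrm{FNR}_k(\hat g)\le\alpha$ for all $k$.
- **(P)** Suppose that some *comparator* $g^\circ\in\mathcal G$ has $\mathrm{FNR}_k(g^\circ)\le(1-\gamma)\alpha$ and $C_k(g^\circ)\ge c$ for all $k$. Then, with probability at least $1-\delta$, $C_k(\hat g)\ge(1-\gamma)c$ for all $k$.

**Proposition 1.** *Let $\alpha,\delta\in(0,1/2]$ and $c,\gamma\in(0,1)$. Given $M$ confidence functions, run Algorithm 1 on each. Use the metrics $\mathrm{FNR}_k$, the weights $w_k=n$, and the test (1) with $T=KM/\delta$ and $\nu$ concentrated at $(1-\gamma)\alpha$. Keep the output with the largest $\Phi$. This procedure calibrates the set of all threshold rules of the $M$ functions as soon as*
$$n\ge\frac{16\log(KM/\delta)}{\alpha c\gamma^2}.$$

The procedure does not need to know $c$.

## 4 Sample size requirements

**Arbitrary selection rules.** For each label $j$, let $\mathcal G_j$ be a family of measurable subsets of $\{f=j\}$, containing $\emptyset$ and at least one other set. We take the families finite to avoid measurability questions, but their sizes do not enter the bounds. Let
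$$\mathcal G=\{\mathbb 1_{R_1\cup\dots\cup R_K}:R_j\in\mathcal G_j\}.$$
Assume that some input $x_0$ lies in none of the sets. Call $\mathcal G_j$ *nested* if it is totally ordered by inclusion, and define
$$d_j=\begin{cases}0&\text{if }\mathcal G_j\text{ is nested},\\ \mathrm{VC}(\mathcal G_j)&\text{otherwise},\end{cases}\qquad D=\sum_{j=1}^Kd_j.$$
Let $n^*(\mathcal G)$ be the least $n$ for which some procedure calibrates $\mathcal G$. Procedures may be randomized. They may output any $\hat g:\mathcal X\to[0,1]$ that vanishes outside the union of all the sets, whether or not $\hat g\in\mathcal G$.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ such that, for every such $\mathcal G$ and all positive $\alpha\le1/2$, $c\le1/5$, $\gamma\le1/12$ and $\delta\le1/8$,*
$$c_1\,\frac{D+\log(K/\delta)}{\alpha c\gamma^2}\ \le\ n^*(\mathcal G)\ \le\ c_2\,\frac{D\log\frac K{\alpha c\gamma}+\log(K/\delta)}{\alpha c\gamma^2}.$$

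Threshold rules have VC dimension $K$ but $D=0$, so Algorithm 1 is minimax optimal for them up to an absolute constant.

The slightest departure from nestedness at each label removes this advantage. Suppose that each label may choose between two confidence functions whose level sets are not jointly nested. Then $D\ge K$. Together with Proposition 1 for $M=2^K$, this gives $n^*\asymp(K+\log(1/\delta))/(\alpha c\gamma^2)$.

**Overall coverage.** One might prefer to maximize the fraction of all cases answered. With balanced classes this is $\mathrm{cov}(g)=K^{-1}\sum_k(C_k(g)+E_k(g))$.

**Theorem 3.** *Suppose that every label is predicted at two distinct finite confidence values. Let $\alpha,c,\eta\in(0,1)$ and $1\le n\le\eta^2K/8$. For every procedure satisfying (V), there are $P_1,\dots,P_K$ for which some threshold rule makes no errors, has all yields at least $c$, and has coverage at least $1-\eta$, and yet*
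$$\Pr\Big(\mathrm{cov}(\hat g)>\frac c{1-\alpha}+\eta\Big)\le\delta+e^{-\eta^3K/6}.$$

On these instances, Proposition 1 gives coverage $(1-\gamma)c$ with order $\log K$ examples per class. Until $n$ reaches order $K$, no procedure can guarantee substantially more, even when an error-free rule answers almost every case.

The same instances contain vectors that make no error on the calibration data and have $\mathrm{FNR}_K\ge(1-c)(1-\eta/4)$. This is why Theorem 1 certifies only the vectors that the search visits.

**Overall accuracy.** The overall selective risk $\sum_kE_k/\sum_k(E_k+C_k)$ has no owner. Adding this one metric restores the linear cost, so Hypothesis 1 cannot be dropped.

**Corollary 1.** *In the setting of Theorem 3, let $\alpha\le1/2$ and $1\le n\le K/800$. Suppose that, for all distributions, with probability at least $1-\delta$, a procedure keeps every $\mathrm{FNR}_k$ at most $\alpha$ and the overall selective risk at most $\alpha/8$. Then there are $P_1,\dots,P_K$ for which a threshold rule meets all targets with a factor of two to spare and has all yields at least $0.1$, and yet*
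$$\Pr\big(\min_kC_k(\hat g)\ge0.09\big)\le\delta+e^{-K/6000}.$$

## 5 Concluding remarks

Guarantees on each type of error under abstention scale to large label sets. The number of examples needed per class is logarithmic when each metric has an owner, each label's selection rules are nested, and the goal is to serve the worst-off class. Dropping any one of these conditions can make it linear.

The logarithmic factor multiplying $D$ in Theorem 2 remains a gap between the bounds. For $K=2$, the rule of Rava and Gang [2026] has a stronger coverage property than Theorem 1(ii), since it maximizes the coverage of both classes at once. The results here are theoretical, and Algorithm 1 has not been evaluated on clinical data.

## A Theoretical results with proofs

### A.1 The search

**Lemma A1** (Rearrangement)**.** *Let $Q$ be a probability measure and $H,L$ disjoint sets. Partition the space into finitely many cells, each inside $H$, inside $L$, or outside both, and group the cells into blocks. Draw $n$ i.i.d. points from $Q$. Open all the blocks one at a time, choosing each as a fixed function of the blocks already opened and of the sample counts in their cells.*

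*Let $h_t,\ell_t$ be the $Q$-masses of $H,L$ within the first $t$ blocks, and let $\hat h_t,\hat\ell_t$ be the corresponding counts. The table of cell counts can be coupled with i.i.d. uniform variables $U_1,\dots,U_n$ on $[0,1]$ so that, almost surely, for all $t$,*
$$\hat h_t=\#\{i:U_i\le h_t\},\qquad \hat\ell_t=\#\{i:U_i\ge1-\ell_t\}.$$

*Proof.* We generate a table from the $U_i$ as the blocks are opened. Each cell of the current block, taken in a fixed order, receives an interval whose length is its $Q$-mass. Cells in $H$ are laid consecutively rightwards from $0$. Cells in $L$ are laid leftwards from $1$. All other cells are laid rightwards from $Q(H)$. The count of a cell is the number of $U_i$ in its interval, and these counts determine the next block. Only finitely many endpoints can arise, so almost surely no $U_i$ equals one. The two identities then hold by construction.

It remains to identify the law of the generated table. Fix a table $\mathbf t$ with total $n$. It determines an opening order, and hence a nonrandom partition of $[0,1]$ into intervals. By induction over the openings, the construction produces $\mathbf t$ if and only if each of these intervals contains the number of $U_i$ prescribed by $\mathbf t$. The lengths are the cell masses, so this event has exactly the multinomial probability of $\mathbf t$. □

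The next lemma is the binary coupling of Rava and Gang [2026, Theorem 3.3]. We include a proof for general tests.

**Lemma A2.** *Let $\mathcal T$ be a test of level $\psi$ for target $\alpha$ and sample size $n$. With probability at least $1-\psi$, there are no $h,\ell\ge0$ with $h+\ell\le1$ and $(1-\alpha)\ell>\alpha h$ such that*
$$\big(\#\{U_i\ge1-\ell\},\ \#\{U_i\le h\}\big)\in\mathcal T.$$

*Proof.* Given such a pair, put $s=h+\ell$. Then $\ell>\alpha s$ and $h<(1-\alpha)s$, so the closure property of $\mathcal T$ gives
$$\big(\#\{U_i\ge1-\alpha s\},\ \#\{U_i\le(1-\alpha)s\}\big)\in\mathcal T.\tag{2}$$
Let $\xi_i=\mathbb 1(U_i>1-\alpha)$. Set $\tau_i=(1-U_i)/\alpha$ if $\xi_i=1$, and $\tau_i=U_i/(1-\alpha)$ otherwise. Then $\tau_i$ is uniform and independent of $\xi_i$. Listed by increasing $\tau_i$, the $\xi_i$ are therefore i.i.d. Bernoulli$(\alpha)$. If $W$ denotes their partial sums, the pair in (2) is almost surely $(W_m,m-W_m)$ with $m=\#\{\tau_i\le s\}$. □

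**Proof of Theorem 1.**

*(i), when $\kappa$ has finite range.* Take the sets $\{f=j,\kappa=v\}$ as blocks. Divide them into cells according to $y$ and to membership in the hit and loss sets of all the metrics.

Consider a slowed version of Algorithm 1. In step 2 it lowers $\theta_j$ to the next finite value in the range of $\kappa$, thereby opening one block, and it stops if there is no such value. Opening a block with no calibration point changes no count, so the same $j$ is chosen again. The slowed version therefore visits every vector that Algorithm 1 visits. Its choices depend only on counts in opened blocks. After it stops, open the remaining blocks in a fixed order.

Fix a metric $a$. In the stratified design, condition on the samples of the other classes. Apply Lemma A1 to the sample of $a$, with $H=H_a$ and $L=L_a$. At the vector reached after $t$ openings, $r_a(\theta)>\alpha_a$ means $(1-\alpha_a)\ell_t>\alpha_ah_t$, and passing means $(\hat\ell_t,\hat h_t)\in\mathcal T_a$. By Lemma A2, the probability that both hold for some $t$ is at most $\psi_a$.

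*(i), in general.* Define $\kappa^{(m)}=\min(m,2^{-m}\lfloor2^m\kappa\rfloor)$ where $\kappa\ge-m$, and $\kappa^{(m)}=-\infty$ elsewhere. Fix a sample. For all large $m$, the function $\kappa^{(m)}$ orders the sample as $\kappa$ does, with the same ties and the same infinite values. The two runs then make the same steps with the same counts.

A finite threshold $v$ in the run with $\kappa$ corresponds to the region $\{f=j,\ \kappa\ge2^{-m}\lfloor2^mv\rfloor\}$ in the other run. These regions decrease to $\{f=j,\ \kappa\ge v\}$, so the masses of accepted hits and losses converge. A violation is a strict linear inequality between those masses. If the event in (i) occurs for $\kappa$, it therefore occurs for $\kappa^{(m)}$ for all large $m$. Fatou's lemma gives the bound $\psi_a$, and a union bound gives the joint statement.

*(ii).* Write $\theta\preceq\theta^\circ$ if every calibration point accepted by $\theta$ is accepted by $\theta^\circ$. This holds at the start. Suppose that it holds at the current vector, and that after step 1 no recorded vector has $\Phi\ge\Phi(\theta^\circ)$. We claim that $\theta^\circ$ accepts a calibration point with $f(x)=j$ that $\theta$ does not.

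- Suppose that $j$ owns a failing metric $a$. If the claim were false, Hypothesis 1 would give $\hat h_a(\theta)=\hat h_a(\theta^\circ)$. Since $\hat\ell_a(\theta)\le\hat\ell_a(\theta^\circ)$ and $a$ passes at $\theta^\circ$, it would also pass at $\theta$.
- Suppose that all metrics pass. Then $\phi_j(\theta)=\Phi(\theta)<\Phi(\theta^\circ)\le\phi_j(\theta^\circ)$, which gives the claim.

So step 2 does not stop, and the new threshold is at least $\theta^\circ_j$, which preserves $\theta\preceq\theta^\circ$. The algorithm does stop, after at most $N$ moves. Hence it must record a vector with $\Phi\ge\Phi(\theta^\circ)$. Since $\Phi$ never decreases along the run, the last recorded vector has this property too.

*(iii).* Sort the points of each predicted label once. Each point is accepted at most once and changes a bounded number of counts. Keep the failing metrics and the values $\phi_k$ in priority queues. □

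**Proof of Proposition 1.** There are $M$ runs with $K$ tests each, all of level at most $\delta/(KM)$. Theorem 1(i) gives (V). For (P), let $g^\circ$ be a comparator. We bound the probabilities of three events.

*The comparator fails a test.* Put $r=(1-\gamma)\alpha$, and let $B$ be the statistic in (1) for class $k$ at $g^\circ$. Write $q\ge c$ for the coverage of that class and $\rho\le r$ for its FNR. Then
$$\mathbb E\,B^{-1/2}=\Big(1-q+q\Big[\rho\sqrt{\tfrac\alpha r}+(1-\rho)\sqrt{\tfrac{1-\alpha}{1-r}}\Big]\Big)^n.$$
The bracket increases with $\rho$, so it is at most
$$\sqrt{r\alpha}+\sqrt{(1-r)(1-\alpha)}\le1-\tfrac12(\sqrt\alpha-\sqrt r)^2\le1-\alpha\gamma^2/8.$$
Markov's inequality gives $\Pr(B<T)\le T^{1/2}e^{-nc\alpha\gamma^2/8}\le T^{-3/2}$.

*The comparator has a low empirical yield.* By Chernoff's bound, a binomial proportion with mean $p$ deviates to $p'$ or beyond with probability at most $\exp(-n(p'-p)^2/(2\max(p,p')))$. So the comparator has $\phi_k<(1-\gamma/2)c$ with probability at most $e^{-nc\gamma^2/8}\le T^{-4}$.

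*A region of low yield looks large.* For a given confidence function and class $k$, let $R^-$ be the union of the sets $\{f=k,\kappa\ge v\}$ whose $P_k$-mass is below $(1-\gamma)c$. These sets are nested, so $P_k(R^-)\le(1-\gamma)c$. The empirical mass of $R^-$ reaches $(1-\gamma/2)c$ with probability at most $T^{-4}$.

Since $T\ge4$, the total probability of these events is at most
$$KT^{-3/2}+2KMT^{-4}\le\delta(T^{-1/2}+2T^{-3})\le\delta.$$
Outside them, Theorem 1(ii) shows that the output has $\Phi\ge(1-\gamma/2)c$. None of its regions can then lie inside the corresponding $R^-$. All its yields are therefore at least $(1-\gamma)c$. □

### A.2 The characterization

**Proof of Theorem 2, upper bound.** A finite nested family $\emptyset=R^0\subset\dots\subset R^s$ is a threshold family: set $\kappa=-i$ on $R^i\setminus R^{i-1}$ and $\kappa=-\infty$ on the rest of $\{f=j\}$. If $D=0$, Proposition 1 with $M=1$ applies directly.

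Let $D\ge1$, and let $J$ be the set of labels with non-nested families. The class $\mathcal U=\{\bigcup_{j\in J}R_j:R_j\in\mathcal G_j\}$ has VC dimension at most $D$, because a shattered set meets each $\{f=j\}$ in a set shattered by $\mathcal G_j$. We use two facts about such a class [Blumer et al., 1989].

- It has at most $(em/D)^D$ traces on $m\ge D$ points.
- Fix a member and draw at least $\max\{\frac4\epsilon\log_2\frac2{\delta'},\frac{8D}\epsilon\log_2\frac{13}\epsilon\}$ i.i.d. points. With probability at least $1-\delta'$, every member with the same trace differs from it on mass at most $\epsilon$.

Put $A=1/(\alpha c\gamma^2)$, $\Lambda=\log(K/(\alpha c\gamma))$ and
$$n=\lceil c_3A(D\Lambda+\log(K/\delta))\rceil,$$
where $c_3$ is a large absolute constant. Draw a pilot sample and a second sample, each with $n$ points per class.

Keep one member of $\mathcal U$ for each trace on the $Kn$ pilot points. Each representative $\bigcup_{j\in J}R_j$ defines a confidence function, through the families $\{\emptyset,R_j\}$ for $j\in J$ and $\mathcal G_j$ for $j\notin J$. Using $\log(KA)\le2\Lambda$, $\log\Lambda\le\Lambda$ and $D\log(1+x/D)\le x$, their number $M$ satisfies
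$$\log M\le D\log(eKn/D)\le D\big(\log(2ec_3)+3\Lambda\big)+\log(K/\delta).$$
For $c_3$ large enough, this gives $n\ge70A\log(2KM/\delta)$. Conditionally on the pilot, Proposition 1 therefore applies to the second sample with parameters $(\alpha,(1-\gamma/2)c,\gamma/2,\delta/2)$. This proves (V).

For (P), let $g^\circ$ be a comparator. Obtain $g'$ by replacing its part in $\mathcal U$ with the representative of the same trace. Apply the second fact to each class, with $\epsilon=\alpha c\gamma/2$ and $\delta'=\delta/(2K)$; our $n$ is large enough for this. With probability at least $1-\delta/2$, the functions $g'$ and $g^\circ$ differ on $P_k$-mass at most $\epsilon$ for every $k$. In that case $C_k(g')\ge(1-\gamma/2)c$ and
$$\mathrm{FNR}_k(g')\le\frac{E_k(g^\circ)+\epsilon}{E_k(g^\circ)+C_k(g^\circ)}\le(1-\gamma/2)\alpha.$$
Thus $g'$ is a comparator for the second stage. With total probability at least $1-\delta$, every yield of the output is at least $(1-\gamma/2)^2c\ge(1-\gamma)c$. □

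In the remaining proofs, $\lambda=\alpha/(1-\alpha)$, so that $\mathrm{FNR}_k\le\alpha$ is equivalent to $E_k\le\lambda C_k$.

**Proof of Theorem 2, lower bound.** We prove the two terms separately. Since $\alpha\le1/2$, we have $\lambda\le2\alpha\le1$. Moreover, if $C_k=c$ and $E_k=(1-2\gamma)\lambda c$, then
$$\mathrm{FNR}_k=\frac{(1-2\gamma)\alpha}{1-2\gamma\alpha}\le(1-\gamma)\alpha.\tag{3}$$
For each $j$, choose a point $a_j$ in some member of $\mathcal G_j$. In the distributions below, all unspecified mass is placed at $x_0$.

*The term $\log(K/\delta)$.* In model $0$, $P_k$ gives mass $c$ to $a_k$ and mass $p=(1-2\gamma)\lambda c$ to $a_{k+1}$, with indices modulo $K$. Model $k$ differs only in that $P_k$ gives mass $(1+2\gamma)\lambda c$ to $a_{k+1}$. Let $\mathcal A$ be the event that $\hat g(a_j)\ge1-\gamma$ for all $j$.

In model $0$, accepting every $a_j$ gives a comparator by (3), so $\Pr_0(\mathcal A)\ge1-\delta$ by (P). In model $k$, the event $\mathcal A$ implies
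$$E_k(\hat g)\ge(1-\gamma)(1+2\gamma)\lambda c>\lambda c\ge\lambda C_k(\hat g),$$
so $\Pr_k(\mathcal A)\le\delta$ by (V).

Since $1-c-p\ge p$, the chi-square divergence for one observation of class $k$ satisfies
$$\chi^2\le2(4\gamma\lambda c)^2/p\le77\alpha c\gamma^2.$$
Under model $0$, the likelihood ratios of the $K$ alternatives are independent, with mean $1$ and variance at most $e^{n\chi^2}$. Let $\bar L$ be their average. The Cauchy–Schwarz inequality gives
$$1-2\delta\le\mathbb E_0[(\bar L-1)\mathbb 1_{\mathcal A^c}]\le\big(\delta e^{n\chi^2}/K\big)^{1/2}.$$
Hence $e^{n\chi^2}\ge\frac9{16}K/\delta\ge(K/\delta)^{1/2}$, and $n\ge\log(K/\delta)/(154\alpha c\gamma^2)$.

*The term $D$.* Assume $D\ge1$, and relabel so that $d_K$ is smallest. Each non-nested $\mathcal G_j$ admits $m_j\ge d_j/3$ disjoint pairs of points such that every choice of exactly one point per pair is a trace of $\mathcal G_j$. If $d_j\ge2$, pair up the points of a shattered set. If $d_j=1$, take two incomparable members and one point from each difference. Enumerate the pairs of the labels $j<K$ as $(u_i,v_i)$, $i\le m$. Then $m\ge D/6$.

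For nested $j<K$, let $P_j$ give mass $c$ to $a_j$. For non-nested $j<K$, let $P_j$ give mass $c/m_j$ to each of its $2m_j$ points. Put
$$\beta=6\gamma\le\tfrac12,\qquad p=\frac{(1-2\gamma)\lambda c}{1-\beta}\le4\alpha c.$$
For $\sigma\in\{-1,1\}^m$, let $P_K$ give mass $c$ to $a_K$, mass $p(1+\sigma_i\beta)/m$ to $u_i$, and mass $p(1-\sigma_i\beta)/m$ to $v_i$. This is possible because $c+2p\le5c\le1$.

Accept $a_K$, the points $a_j$ of the nested labels, and the lighter point of each pair. This gives yield $c$ to every class, no errors for $j<K$, and $E_K=(1-2\gamma)\lambda c$. By (3), a comparator exists for every $\sigma$.

Define
$$Z=\frac1m\sum_i\sigma_i\big(\hat g(v_i)-\hat g(u_i)\big)\in[-1,1].$$
With probability at least $1-2\delta$, the conclusions of (V) and (P) both hold. The yields then force $\sum_i(\hat g(u_i)+\hat g(v_i))\ge(1-\gamma)m$, and so
$$p(1-\gamma-\beta Z)\le E_K(\hat g)\le\lambda c=\frac{p(1-\beta)}{1-2\gamma}\le p(1-\beta+2\gamma).$$
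This gives $Z\ge1/2$. Hence $\mathbb EZ\ge(1-2\delta)/2-2\delta\ge1/8$ for every $\sigma$.

Now take $\sigma$ uniform. Two versions of $P_K$ that differ only in $\sigma_i$ have Kullback–Leibler divergence
$$\frac{2p\beta}m\log\frac{1+\beta}{1-\beta}\le\frac{8p\beta^2}m.$$
Given the other signs, the expectation of $\sigma_i(\hat g(v_i)-\hat g(u_i))$ is at most the total variation distance between the two sample laws. Pinsker's inequality gives $\mathbb EZ\le(4np\beta^2/m)^{1/2}$. Therefore $n\ge m/(256p\beta^2)$, which is at least an absolute constant times $D/(\alpha c\gamma^2)$. □

### A.3 Pooled criteria

**Proof of Theorem 3.** Choose points $a_j,z_j$ with predicted label $j$ and $\kappa(a_j)>\kappa(z_j)>-\infty$. Put $m=\lfloor\eta K\rfloor-1$. The assumption on $n$ gives $\eta K\ge8$, and then
$$m\ge\eta K/2,\qquad n/m\le\eta/4,\qquad (n+1)/K\le\eta/4.$$

Let $I$ be a uniformly random $m$-subset of $[K-1]$. For $j<K$, let $P_j$ give mass $c$ to $a_j$ and $1-c$ to $z_j$. Let $P_K$ give mass $c$ to $a_K$ and $(1-c)/m$ to each $z_j$ with $j\in I$. The threshold rule that accepts every $a_j$, and every $z_j$ with $j\notin I$, makes no errors. Its yields are at least $c$, and its coverage is at least $1-(m+1)/K\ge1-\eta$.

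Let $V\subseteq I$ be the set of $j$ for which $z_j$ occurs in the sample of class $K$, so $|V|\le n$. The likelihood is the same for all $I\supseteq V$. Given the data and the procedure's randomness, $I\setminus V$ is therefore a uniform subset of $[K-1]\setminus V$ of size $m-|V|\ge3\eta K/8$.

Let $\bar g$ and $\bar g_I$ be the averages of $\hat g(z_j)$ over $[K-1]\setminus V$ and over $I\setminus V$. An average of $s$ values in $[0,1]$, sampled without replacement, falls below its mean by $t$ with probability at most $e^{-2st^2}$ [Hoeffding, 1963]. Thus
$$\Pr(\bar g>\bar g_I+\eta/2)\le e^{-3\eta^3K/16}\le e^{-\eta^3K/6}.$$

When $\mathrm{FNR}_K(\hat g)\le\alpha$, we have $(1-c)(\bar g_I-n/m)\le E_K(\hat g)\le\lambda c$. If also $\bar g\le\bar g_I+\eta/2$, then
$$\mathrm{cov}(\hat g)\le c+(1-c)\bar g+\frac{n+1}K\le c+\lambda c+\eta=\frac c{1-\alpha}+\eta.\tag{4}$$
Averaged over $I$, this fails with probability at most $\delta+e^{-\eta^3K/6}$. The same bound therefore holds for some fixed $I$.

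For the remark after the theorem, accept every $a_j$ and every $z_j$ with $j\notin V$. This rule makes no calibration error, and it has $\mathrm{FNR}_K\ge E_K\ge(1-c)(1-n/m)$. □

**Proof of Corollary 1.** Use the preceding construction with $c=\eta=0.1$. In each $P_j$ with $j<K$, move mass $p=\alpha/20$ from $z_j$ to $a_K$. The previously error-free rule still has yields at least $0.1$ and coverage at least $0.9$. It now has $\mathrm{FNR}_j\le p/c=\alpha/2$ and overall selective risk at most $p/0.9<\alpha/16$.

The law $P_K$ is unchanged, so the derivation of (4) applies with an additional term $p$. Averaged over $I$, outside an event of probability $\delta+e^{-K/6000}$, the output meets all targets and has coverage at most $0.2+0.1+p\le0.325$.

If in addition $C_K(\hat g)\ge0.09$, then $\hat g(a_K)\ge0.9$. Since $K\ge800$, the overall selective risk is then at least
$$\frac{0.9\,p\,(1-1/K)}{0.325}>2.5\,p=\frac\alpha8,$$
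which contradicts the target. Fixing a suitable $I$ completes the proof. □
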